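\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\Trace}{Trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Understanding Self-Predictive Learning through One Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the spectral theorem of \citet{tang} for self-predictive learning. The theorem says that, for a symmetric transition matrix, the learning dynamics increases a trace objective whose maximizers span the leading eigenvectors. The original proof treats these as two separate problems and solves the second with Ky Fan's maximum principle. We show that the second claim follows from the first: a maximizer cannot move, and the equation saying that it does not move is an eigenvector equation. No trace inequality or low-rank approximation theorem is needed, and the argument finds all maximizers, including when eigenvalues are tied or zero. The companion theorem on singular vectors follows by substitution, because bidirectional learning is ordinary self-predictive learning on two copies of the state space.
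\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can learn features by asking them to predict their own values at the next state. This idea, adapted from self-supervised learning \citep{grill}, underlies several successful agents \citep{schwarzer,guo}. \citet{tang} explained it in a linear model. With an optimal predictor and a frozen target, the features do not collapse. Moreover, they climb an objective that is largest on the leading eigenvectors of the transition matrix. We take this last statement, in their Section~3.2, as their main theorem. We also prove the non-collapse property on which it rests, and its counterpart for singular vectors.

Why should eigenvectors appear? The arguments we know of leave the dynamics at this point and turn to an extremal theorem of matrix analysis, either the principle of \citet{fan} or the theorem of \citet{eckart}. That detour can be removed. For a symmetric transition matrix $A$, a representation $\Phi$ and the predictor $P=\Phi^\top A\Phi$, the dynamics is
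\begin{equation}\label{eq:key}
\dot\Phi=A\Phi P-\Phi P^2,\tag{$\star$}
\end{equation}
and each part of the theorem can be read off this equation. Our contributions are the following.

\paragraph{Maximizers from monotonicity.}
The objective increases at rate $4\norm{\dot\Phi}^2$, so $\dot\Phi=0$ at a maximizer. When $P$ is diagonal, the columns of \eqref{eq:key} then say that every feature contributing to the objective is an eigenvector. It remains only to pick the $k$ largest numbers from a list (Section~\ref{sec:single}).

\paragraph{Bidirectional learning as a special case.}
Placing the two representations of the bidirectional algorithm in one block-diagonal matrix turns their coupled dynamics into \eqref{eq:key}. The second derivative calculation and the second extremal argument of \citet{tang} are therefore unnecessary (Section~\ref{sec:double}).

\section{Background}

Fix a policy $\pi$ in a Markov decision process with $n$ states, encoded as one-hot vectors. We write $A=P^\pi\in\R^{n\times n}$ for the transition matrix and reserve $P$ for the predictor. A representation is a matrix $\Phi=[\phi_1\cdots\phi_k]\in\R^{n\times k}$ with $1\le k\le n$. It is \emph{orthonormal} if $\Phi^\top\Phi=I$. For matrices, $\ip{X}{Y}=\Trace(X^\top Y)$ and $\norm{X}^2=\ip{X}{X}$.

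\subsection{The self-predictive dynamics}

Draw a state $x$ from a distribution $d$, and a next state $y\sim P^\pi(\cdot|x)$. At time $t$, the algorithm predicts $\Phi_t^\top y$ by $P_t^\top\Phi_t^\top x$. Freezing the target gives the loss
\[
\ell_t(Z)=\E\,\norm{Z^\top x-\Phi_t^\top y}^2,\qquad Z\in\R^{n\times k}.
\]
The predictor is kept optimal while the representation descends this frozen loss:
\begin{equation}\label{eq:ode}
P_t\in\arg\min_{P\in\R^{k\times k}}\ell_t(\Phi_tP),\qquad
\dot\Phi_t=-\nabla_\Phi\,\ell_t(\Phi P_t)\big|_{\Phi=\Phi_t}.
\end{equation}

\section{Understanding the dynamics with one representation}\label{sec:single}

We state the results and explain them here. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Non-collapse for a general loss}

The following statement contains the three non-collapse theorems of \citet{tang}: for the squared loss, for bidirectional learning, and for general losses.

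\begin{restatable}{proposition}{propcollapse}\label{prop:collapse}
Let $\Phi_t$ follow \eqref{eq:ode}, for any losses $\ell_t$ such that $\Phi\mapsto\ell_t(\Phi P_t)$ is differentiable at $\Phi_t$. Then $\Phi_t^\top\Phi_t$ does not depend on $t$.
\end{restatable}

Mixing the columns of $\Phi_t$ has the same effect as changing the predictor, which is already optimal. The update therefore has no component in the span of those columns. This is the original argument in different words, and we claim nothing new for it.

\subsection{Eigenvector decomposition from stationarity}

Suppose $d$ is uniform and $\Phi_0$ is orthonormal. After a constant rescaling of time, \eqref{eq:ode} becomes
\begin{equation}\label{eq:reduced}
P=\Phi^\top A\Phi,\qquad \dot\Phi=(I-\Phi\Phi^\top)A\Phi P^\top,
\end{equation}
where we drop the time index (see Appendix~\ref{app:ode}). A \emph{critical point} is a $\Phi$ at which the right-hand side vanishes.

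For symmetric $A$, list the eigenvalues with multiplicity so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. A \emph{principal subspace} is the span of the first $k$ vectors of an orthonormal eigenbasis ordered by non-increasing absolute eigenvalue. If there are ties, there may be several principal subspaces.

\begin{restatable}{theorem}{thmeigen}\label{thm:eigen}
Let $A$ be any real symmetric matrix, and put
\[
f(\Phi)=\Trace\big((\Phi^\top A\Phi)^\top(\Phi^\top A\Phi)\big)=\norm{\Phi^\top A\Phi}^2.
\]
\begin{enumerate}
\item[(a)] A solution of \eqref{eq:reduced} that starts orthonormal stays orthonormal.
\item[(b)] Along such a solution, $\dot f=4\norm{\dot\Phi}^2$. Hence $\dot f\ge0$, with strict inequality away from critical points.
\item[(c)] The maximum of $f$ over orthonormal $\Phi$ is $f^*=\lambda_1^2+\dots+\lambda_k^2$. It is attained exactly when $\spanop(\Phi)$ is a principal subspace.
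\end{enumerate}
\end{restatable}

Parts (b) and (c) are the main theorem of \citet{tang}. Their proof shows that principal subspaces are maximizers; we also prove that there are no others.

The three parts are three uses of \eqref{eq:key}. Multiplying it by $\Phi^\top$ gives (a). Taking its inner product with $\dot\Phi$ gives (b). For (c), rotate the features of a maximizer so that $P=\diag(\mu_1,\dots,\mu_k)$. By (b) the maximizer is at rest, so column $j$ of \eqref{eq:key} reads
\begin{equation}\label{eq:column}
\mu_j\,(A\phi_j-\mu_j\phi_j)=0.
\end{equation}
Thus $f=\sum_j\mu_j^2$ is a sum of at most $k$ squared eigenvalues of $A$.

\paragraph{Remarks on the tools.}
The proof uses three standard facts. A continuous function on a nonempty compact set attains its maximum. A polynomial ODE, or a linear ODE with continuous coefficients, has a unique local solution from each initial value. Finally, any orthonormal family of eigenvectors of a real symmetric matrix, possibly empty, extends to an orthonormal eigenbasis. The proof does not use Proposition~\ref{prop:collapse}.

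\paragraph{Remarks on other critical points.}
\citet{tang} found critical points that are not spanned by eigenvectors, and left their general description open. In the symmetric case, the two factors in \eqref{eq:column} account for all of them.

\begin{restatable}{corollary}{corcritical}\label{cor:critical}
Let $A$ be symmetric. An orthonormal $\Phi$ is a critical point of \eqref{eq:reduced} if and only if $\spanop(\Phi)$ is an orthogonal sum $V\oplus N$, where $V$ is spanned by eigenvectors of $A$ and $z^\top Az=0$ for all $z\in N$.
\end{restatable}

Like the original theorem, Theorem~\ref{thm:eigen} does not assert convergence to a maximizer.

\section{Bidirectional learning on a doubled state space}\label{sec:double}

To handle non-symmetric $A$, \citet{tang} train a left representation $\Phi$ to predict a right representation $\Psi$ forward in time, and train $\Psi$ to predict $\Phi$ backward in time. For uniform $d$, doubly stochastic $A$ and orthonormal initial values, the dynamics is
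\begin{equation}\label{eq:double}
P=\Phi^\top A\Psi,\qquad
\dot\Phi=(I-\Phi\Phi^\top)A\Psi P^\top,\qquad
\dot\Psi=(I-\Psi\Psi^\top)A^\top\Phi P.
\end{equation}
In their notation, $\Psi$ is $\tilde\Phi$, and the backward predictor $\tilde P$ equals $P^\top$.

\subsection{Singular value decomposition by substitution}

Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values of $A$. Call $(\Phi,\Psi)$ a \emph{principal pair} if, for some singular value decomposition (SVD) $A=\sum_{i=1}^n\sigma_iu_iv_i^\top$, we have $\spanop(\Phi)=\spanop(u_1,\dots,u_k)$ and $\spanop(\Psi)=\spanop(v_1,\dots,v_k)$.

\begin{restatable}{theorem}{thmsvd}\label{thm:svd}
Let $A$ be any real $n\times n$ matrix, and put $\tilde f(\Phi,\Psi)=\norm{\Phi^\top A\Psi}^2$. Along a solution of \eqref{eq:double} with orthonormal initial values, both representations stay orthonormal and
\[
\tfrac{d}{dt}\tilde f=2\norm{\dot\Phi}^2+2\norm{\dot\Psi}^2.
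\]
This is non-negative, and positive away from critical points. The maximum of $\tilde f$ over orthonormal $\Phi,\Psi$ is $\sigma_1^2+\dots+\sigma_k^2$, attained exactly at principal pairs.
\end{restatable}

This contains the theorem in Section~5.1 of \citet{tang}. We obtain it by applying Theorem~\ref{thm:eigen} to
\begin{equation}\label{eq:blocks}
S=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad
W=\begin{bmatrix}\Phi&0\\0&\Psi\end{bmatrix}.
\end{equation}
When $A$ is doubly stochastic, $S$ is itself a symmetric transition matrix. Its chain alternates between two copies of the state space, stepping forward in time from one and backward from the other. The bidirectional algorithm is the single-representation algorithm on this chain, with $k$ features supported on each copy.

\section{Prior Work}

\paragraph{The original proof.}
\citet{tang} prove monotonicity by expanding the derivative into projection quadratic forms, one per column. Our proof of (b) is a condensed form of that calculation, and we also borrow their rotation to a diagonal predictor. The difference lies in (c) and in the SVD theorem (Table~\ref{tab:compare}).

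For (c), they use Cauchy--Schwarz to bound $f(\Phi)$ by $\norm{A\Phi}^2$, and then state the maximum of this relaxed problem without proof. That step is the principle of \citet{fan}. It has elementary proofs, but a self-contained account must add one. To find all maximizers, one must also track equality in both inequalities, since the relaxation has extra solutions. For example, if $A$ swaps two states and $k=1$, every unit vector maximizes $\norm{A\Phi}^2$, while $f$ vanishes at $(1,0)^\top$. Our proof uses compactness in place of both inequalities and has no relaxed problem.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Claim & \citet{tang} & This paper\\
\midrule
Monotonicity and strictness & two column-wise arguments & one identity\\
Maximum value & Cauchy--Schwarz, then Ky Fan & set $\dot\Phi=0$ at a maximizer\\
No other maximizers & not proved & same argument\\
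SVD theorem & whole proof repeated & substitution \eqref{eq:blocks}\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Self-prediction as low-rank approximation.}
The closest later treatments are those of \citet{khetarpal} and \citet{bagatella}. The former extend the theory to action-conditional predictors and relate the trace objective to a low-rank approximation error. Their Theorem~1 states that a maximizer is a critical point and spans leading eigenvectors of $A^2$; we use the first of these facts as the means of finding the maximizers. \citet{bagatella} show that the semi-gradients match the gradients of a reconstruction loss of the form $\norm{\Phi P\Psi^\top-A}^2$. This explains monotonicity, in settings more general than ours. It still leaves the best low-rank approximation to be identified, which is the theorem of \citet{eckart}.

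\paragraph{Conservation laws and equilibria.}
\citet{ni} extend non-collapse to history representations. Deriving conserved quantities from symmetries of the loss, as in Proposition~\ref{prop:collapse}, is standard \citep{kunin}. \citet{voelcker} study the stability of invariant subspaces, \citet{arbel} classify the equilibria of a regularized variant with a shared predictor, and \citet[Section~10.37.5]{senge} addresses which critical point the flow reaches. We include Corollary~\ref{cor:critical} as a by-product, without a claim of priority.

\paragraph{Matrix flows.}
Solving a spectral optimization problem through its critical points is a classical method \citep{baldi,brockett,helmke}, and \eqref{eq:reduced} is the subspace flow of \citet{oja} with an extra factor $P^\top$. The matrix $S$ is the Jordan--Wielandt matrix, the usual device for turning singular values into eigenvalues \citep{stewart}. Our contribution is to apply the first idea to \eqref{eq:key}, and to observe that the second carries the bidirectional dynamics exactly onto the single one.

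\section{Conclusion}

For symmetric transitions, orthonormality, monotonicity and the description of the maximizers all follow from the update equation \eqref{eq:key}. Doubling the state space gives the bidirectional theory as well. The argument relies on diagonalizing a single predictor. It would be interesting to find an equally direct account for action-conditional learning, where the predictors need not commute.

\appendix
\section*{\centering APPENDICES}

\section{Derivation of the ODE systems}\label{app:ode}

This appendix links the losses to \eqref{eq:reduced} and \eqref{eq:double}. Theorems~\ref{thm:eigen} and~\ref{thm:svd} concern those equations directly and do not depend on it.

For uniform $d$, we have $\E[xx^\top]=I/n$ and $\E[xy^\top]=A/n$. Hence
\[
\ell_t(Z)=\tfrac1n\norm{Z-A\Phi_t}^2+\text{a term independent of }Z.
\]
If $\Phi_0$ is orthonormal, so is $\Phi_t$ by Proposition~\ref{prop:collapse}. The least-squares predictor is then $P=\Phi^\top A\Phi$, and $\dot\Phi=\frac2n(A\Phi-\Phi P)P^\top$. Absorbing $2/n$ into time gives \eqref{eq:reduced}.

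In bidirectional learning, $\Phi$ follows \eqref{eq:ode} with the loss $\E\norm{Z^\top x-\Psi_t^\top y}^2$, and $\Psi$ follows it with the loss $\E\norm{Z^\top y-\Phi_t^\top x}^2$. If $A$ is doubly stochastic, then $\E[yy^\top]=I/n$. Up to constants, the two losses are $\frac1n\norm{Z-A\Psi_t}^2$ and $\frac1n\norm{Z-A^\top\Phi_t}^2$, and the same calculation gives \eqref{eq:double}.

\section{Proofs of the results}\label{app:proofs}

\propcollapse*
\begin{proof}
For every $M\in\R^{k\times k}$, the matrix $MP_t$ is an admissible predictor, so $M\mapsto\ell_t(\Phi_tMP_t)$ is minimized at $M=I$. Its gradient there is $-\Phi_t^\top\dot\Phi_t$, which must vanish. Adding the transpose gives $\frac{d}{dt}(\Phi_t^\top\Phi_t)=0$.
\end{proof}

\thmeigen*
\begin{proof}
Since $A$ is symmetric, so is $P$, and \eqref{eq:reduced} is the equation \eqref{eq:key}: $\dot\Phi=A\Phi P-\Phi P^2$.

\medskip\noindent(a) Put $E=I-\Phi^\top\Phi$. Multiplying \eqref{eq:key} by $\Phi^\top$ gives $\Phi^\top\dot\Phi=EP^2$, so $\dot E=-EP^2-P^2E$. This equation is linear in $E$, and $E_0=0$. Hence $E=0$ and $\Phi^\top\dot\Phi=0$ throughout. (In particular, the solution is bounded and exists for all time.)

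\medskip\noindent(b) Differentiating $f=\norm{P}^2$, then using \eqref{eq:key} and $\Phi^\top\dot\Phi=0$,
\[
\dot f=2\ip{P}{\dot\Phi^\top A\Phi+\Phi^\top A\dot\Phi}
=4\ip{A\Phi P}{\dot\Phi}
=4\ip{\dot\Phi+\Phi P^2}{\dot\Phi}
=4\norm{\dot\Phi}^2.
\]

\noindent(c) Replacing $\Phi$ by $\Phi Q$, with $Q$ orthogonal, replaces $P$ by $Q^\top PQ$. So on orthonormal matrices $f$ depends only on the span, and it equals $f^*$ on every principal subspace.

By compactness, $f$ has a maximizer. Take any maximizer $\Phi$, rotated so that
\[
P=\diag(\mu_1,\dots,\mu_r,0,\dots,0),\qquad \mu_1,\dots,\mu_r\neq0.
\]
The solution started at $\Phi$ stays orthonormal by (a), so it cannot increase $f$, and (b) forces $\dot\Phi=0$. The first $r$ columns of \eqref{eq:key} now give
\[
A\phi_j=\mu_j\phi_j\qquad(j\le r).
\]
Extend $\phi_1,\dots,\phi_r$ to an orthonormal eigenbasis of $A$. Then $f(\Phi)=\mu_1^2+\dots+\mu_r^2$ is a sum of $r\le k$ entries of the list $\lambda_1^2,\dots,\lambda_n^2$, so it is at most $f^*$. The maximum is therefore $f^*$, and every principal subspace attains it.

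For the converse, $f(\Phi)=f^*$ forces those $r$ entries to be the $r$ largest. If $r<k$, it also forces all the other entries to be zero. In that case $A$ vanishes on the orthogonal complement of $\phi_1,\dots,\phi_r$, which contains the remaining columns of $\Phi$. Either way, the columns of $\Phi$ are eigenvectors for $k$ eigenvalues of largest absolute value, so they span a principal subspace.
\end{proof}

\corcritical*
\begin{proof}
Replacing $\Phi$ by $\Phi Q$, with $Q$ orthogonal, multiplies the right-hand side of \eqref{eq:key} by $Q$ on the right. We may therefore use any orthonormal basis of the span. When $P=\diag(\mu_1,\dots,\mu_k)$, criticality means that \eqref{eq:column} holds for every $j$.

If $\Phi$ is critical, choose a basis with $P$ diagonal. The columns with $\mu_j\ne0$ are eigenvectors; let $V$ be their span. Let $N$ be the span of the others. The block of $P$ belonging to $N$ is zero, so $z^\top Az=0$ on $N$.

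Conversely, given $V$ and $N$, take an orthonormal eigenbasis of the invariant subspace $V$, followed by an orthonormal basis of $N$. The mixed blocks of $P$ vanish because $AV\subseteq V\perp N$, and the block belonging to $N$ vanishes by polarization. So $P$ is diagonal, and for each column one of the two factors in \eqref{eq:column} is zero.
\end{proof}

\thmsvd*
\begin{proof}
With $S$ and $W$ as in \eqref{eq:blocks}, and $P=\Phi^\top A\Psi$,
\[
W^\top SW=\begin{bmatrix}0&P\\P^\top&0\end{bmatrix},\qquad
SW(W^\top SW)=\begin{bmatrix}A\Psi P^\top&0\\0&A^\top\Phi P\end{bmatrix}.
\]
Also $I-WW^\top=\diag(I-\Phi\Phi^\top,\,I-\Psi\Psi^\top)$. Thus \eqref{eq:double} is exactly \eqref{eq:reduced} with $(S,W)$ in place of $(A,\Phi)$. The matrix $W$ is orthonormal precisely when $\Phi$ and $\Psi$ are, and its objective is $\norm{W^\top SW}^2=2\tilde f$. Theorem~\ref{thm:eigen}(a,b) gives the claims about solutions.

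For any SVD of $A$, the vectors $(u_i,\pm v_i)/\sqrt2$ form an orthonormal eigenbasis of $S$, with eigenvalues $\pm\sigma_i$. Theorem~\ref{thm:eigen}(c), with $2k$ columns, gives $\tilde f\le\sigma_1^2+\dots+\sigma_k^2$. A principal pair attains this bound, since $W$ then spans the eigenvectors with $i\le k$.

Conversely, suppose $(\Phi,\Psi)$ attains the bound. By Theorem~\ref{thm:eigen}(c), $\spanop(W)$ is invariant under $S$, and hence so is its orthogonal complement. Therefore $A$ maps $\spanop(\Psi)$ into $\spanop(\Phi)$, and $\spanop(\Psi)^\perp$ into $\spanop(\Phi)^\perp$. SVDs of these two restrictions together form an SVD of $A$. The first restriction has matrix $P$, so the squares of its $k$ singular values sum to $\norm{P}^2=\sigma_1^2+\dots+\sigma_k^2$. They are thus the $k$ largest singular values of $A$, and $(\Phi,\Psi)$ is a principal pair.
\end{proof}

\end{document}
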